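\documentclass{ifacconf}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\SO}{\mathtt{SO}(3)}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{\Large Global rigid-body angular velocity estimation from sampled attitude measurements: an arithmetic dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The angular velocity of a rigid body of known inertia is to be estimated, with no bound on the speed, from attitude samples separated by a minimum time. At the sampling instants the estimate must converge exponentially, up to a small relative error, whenever noise and torque stay below a threshold independent of the speed. It is proved that a sampling schedule and an observer with this property exist if and only if the body is axisymmetric or the angle between the separatrix planes of Euler's equations is a rational multiple of $\pi$. In that case a suitable, arbitrarily small jitter of any periodic schedule suffices. Otherwise, for every schedule, an arbitrarily small known torque and an arbitrarily small noise make two opposite fast spins look like rest. For every inertia, the positive result holds for torque-free motions and for motions that keep away from the separatrix at high speed. The transient is logarithmic in the initial speed, which is the optimal order. The schedule comes from a probabilistic argument, and the observer solves a nonconvex fitting problem.
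\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Recovering the angular velocity of a rigid body from its attitude is a basic step in gyro-free control. When the attitude is available at all times the problem is well understood. After the quaternion design of \cite{Salcudean}, a hybrid globally exponential observer was given by \cite{Berkane}. A continuous one, evolving outside the rotation group and tuned with a known speed bound, was proposed by \cite{Sarras}; see also \cite{Ferrante}. For mechanical systems in Euclidean coordinates, \cite{AOV} obtain global convergence without any speed bound.

Attitude sensors, however, deliver samples, and a fast body may turn many times between two of them. Here we ask whether \emph{global} estimation survives sampling. More precisely, we look for one schedule, one observer and one tolerance to noise and torque that serve all speeds at once.

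The answer depends on the inertia in an unexpected way. For principal moments $J_1<J_2<J_3$ define $\gamma\in(0,\pi)$ by
\begin{equation}\label{eq:gamma}
\cos\gamma=\frac{J_1^{-1}-2J_2^{-1}+J_3^{-1}}{J_1^{-1}-J_3^{-1}} .
\end{equation}
With known inertia, small noise and small torque, robust global estimation at the sampling instants is possible exactly when $\gamma/\pi$ is rational or two moments coincide. The reason is the flip of a body spinning about its intermediate axis. Two successive flips can shift the spin phase by $2\gamma$, and at high speed a negligible torque decides how many flips occur between two samples. If $\gamma/\pi$ is irrational, these shifts can hide any rotation. If it is rational, the phase retains a meaning modulo a finite group, and irregular sampling detects it. We also show that fast forced motion near the separatrix is the only obstruction: for every inertia, estimation is possible for torque-free motions, and for motions that avoid a neighborhood of the separatrix at high speed.

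Compared to the sampled-data redesign of continuous observers, as in \cite{KK}, the time between samples need not be short on the time scale of the motion. Compared to the discrete-time attitude filters of \cite{Sanyal} and \cite{Lee}, no prior information on the initial velocity is used. It is classical that generic sampling instants make exact data injective \citep{Aeyels,Sontag}, and we use that argument for the noise-free case. It gives no noise margin uniform in the speed, and our negative result shows that such a margin may fail to exist. We know of no earlier result that decides when it does.

Several ingredients are borrowed. Random sampling as a remedy for aliasing goes back to \cite{Shapiro}, and finding one frequency from logarithmically many coarse readings is familiar from \cite{Kitaev}. Our count of slowly varying frequency paths is in the spirit of the tree codes of \cite{Schulman}. The observer is of full-information type \citep{Rao}. The geometric phase of the free body and its flips are studied by \cite{Montgomery}, \cite{ACC} and \cite{Mardesic}, and Lemma~\ref{lem:cover} is a quantitative form, for the Euler top, of the polynomial complexity of integrable flows \citep{Marco}. The main new tool is a phase that is Lipschitz continuous across the separatrix, and hence stable under small torques at all speeds.

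Section~\ref{sec:model} gives the model and the problem. Section~\ref{sec:observer} states and proves the main result. Section~\ref{sec:examples} contains examples and discusses the sharpness of the statement, and Section~\ref{sec:conclusions} lists open questions.

\section{Model and Measurements}\label{sec:model}

The attitude $R\in\SO$ and the angular velocity $\omega\in\mathbb R^3$, in body axes, obey
\begin{equation}\label{eq:model}
\dot R=R\omega_\times,\qquad J\dot\omega=(J\omega)\times\omega+\tau ,
\end{equation}
where $\omega_\times x=\omega\times x$. A \emph{motion} is a solution for a measurable, locally bounded torque $\tau$. It is \emph{free} if $\tau=0$. The momenta in body and inertial axes are $p=J\omega$ and $P=Rp$, so that $\dot P=R\tau$. We use $x=(R,P)$ as the state and, for $P\neq0$, write
\[
u=P/|P|,\qquad g=R^Tu .
\]
If $R(t)$ is a motion and $H>0$, then $R(Ht)$ is a motion with momentum multiplied by $H$ and torque by $H^2$. The distance $d(R,R')$ is the rotation angle of $R^TR'$.

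\begin{hypo}[A.1]
The inertia $J=\operatorname{diag}(J_1,J_2,J_3)$, with $0<J_1\le J_2\le J_3$, is known.
\end{hypo}

\begin{hypo}[A.2]
Measurements $y_k\in\SO$ of $R(t_k)$ are taken at known instants $0\le t_0<t_1<\cdots$. This \emph{schedule} is fixed in advance and satisfies $\inf_k(t_{k+1}-t_k)>0$.
\end{hypo}

The body is \emph{triaxial} if the moments are distinct, and \emph{axisymmetric} otherwise. We call it \emph{commensurate} if it is axisymmetric, or triaxial with $\gamma/\pi\in\mathbb Q$.

Put $b=1/J_2$. For a triaxial body put also
\begin{gather*}
\kappa=\tfrac12(J_1^{-1}-J_3^{-1}),\qquad \sigma=\kappa\sin\gamma,\\
m_\pm=\cos(\gamma/2)\,e_1\pm\sin(\gamma/2)\,e_3 ,
\end{gather*}
where $e_1,e_2,e_3$ is the standard basis. Then $m_+\cdot m_-=\cos\gamma$, $m_+\times m_-=\sin\gamma\,e_2$, and \eqref{eq:gamma} gives
\[
J^{-1}=bI+\kappa\,(m_+m_-^T+m_-m_+^T).
\]
Consequently, along every motion, $n_\pm=Rm_\pm$ satisfy
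\begin{equation}\label{eq:n}
\dot n_\pm=\bigl(bP+\kappa(P\cdot n_\pm)\,n_\mp\bigr)\times n_\pm .
\end{equation}
Define
\[
a_\pm=g\cdot m_\pm,\qquad E=a_+a_-=\frac{g^TJ^{-1}g-b}{2\kappa}.
\]
The quantity $E$ is constant along free motions. The separatrix $E=0$ lies in the two planes normal to $m_\pm$, which meet at the angle $\gamma$. For an axisymmetric body we set $E\equiv1$.

Three classes of motions are considered:
\begin{itemize}
\item $\mathcal A$, all motions;
\item $\mathcal F$, the free motions;
\item $\mathcal C_c$, for $c\in(0,1)$, the motions such that at each time $|P|\le1/c$ or $|E|\ge c$.
\end{itemize}
None of them restricts the speed. All motions obeying a given speed bound belong to $\mathcal C_c$ for small $c$.

The following result will be needed to construct the schedule.

\begin{fact}[Lov\'asz local lemma]\label{fact:LLL}
Consider finitely many events. Suppose that each event $A$ is mutually independent of all the other events outside a set $\mathcal N(A)$, and that numbers $w_A\in[0,1)$ satisfy
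\[
\Pr(A)\le w_A\prod_{B\in\mathcal N(A)}(1-w_B).
\]
Then with positive probability none of the events occurs \citep[Lemma~5.1.1]{AlonSpencer}.
\end{fact}

An \emph{observer} computes $\hat\omega_k$ from $y_0,\dots,y_k$ and from a nominal torque $\tau_0$ on $[0,t_k]$. One takes $\tau_0=0$ when nothing is known about the torque.

\emph{Problem statement.} Given a class $\mathcal M$ of motions, find a schedule and an observer that are \emph{robustly globally exponential} on $\mathcal M$. This means that for every $\varepsilon>0$ there are $\delta,K>0$ such that
\begin{equation}\label{eq:goal}
\begin{split}
|\hat\omega_k-\omega(t_k)|\le{}&K(1+|\omega(0)|)^2e^{-k/K}\\
&+\varepsilon\,(1+|\omega(t_k)|)
\end{split}
\end{equation}
for all $k$ and all motions in $\mathcal M$, whenever $|\tau|\le\delta$ and $|\tau_0|\le\delta$ at all times and $d(y_i,R(t_i))\le\delta$ for all $i$.

\section{Observer design}\label{sec:observer}

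The observer fits a motion to the data, within a range of initial momenta that grows at a rate $\beta>0$. At step $k$ it selects a motion $(\hat R,\hat P)$ of class $\mathcal M$ on $[0,t_k]$, with torque $\hat\tau$, that minimizes
\begin{equation}\label{eq:cost}
\max\Bigl\{\|\hat\tau-\tau_0\|_{L^\infty(0,t_k)},\ \max_{i\le k}d(\hat R(t_i),y_i)\Bigr\}
\end{equation}
subject to $|\hat P(0)|\le e^{\beta t_k}$. Its output is
\begin{equation}\label{eq:output}
\hat\omega_k=J^{-1}\hat R(t_k)^T\hat P(t_k).
\end{equation}
A minimizer exists. Indeed, rest is admissible, the constraints are closed, bounded sets of torques are weak-$*$ compact, and solutions of \eqref{eq:model} converge uniformly when initial states converge and torques converge weak-$*$.

\begin{thm}\label{thm:main}
Under A.1 and A.2, a schedule and an observer that are robustly globally exponential on $\mathcal A$ exist if and only if the body is commensurate. More precisely:

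\textup{(a)} Let $\mathcal M=\mathcal A$ and the body be commensurate, or let $\mathcal M$ be $\mathcal F$ or $\mathcal C_c$ and the body be arbitrary. For all $h>0$ and $\eta\in(0,\frac12]$ there are $\beta>0$ and a schedule with
\[
kh\le t_k\le(k+\eta)h
\]
for which \eqref{eq:cost}--\eqref{eq:output} is robustly globally exponential on $\mathcal M$. The instants $t_0,\dots,t_{12}$ may be placed anywhere in their intervals.

\textup{(b)} In the setting of \textup{(a)} there is $K'>0$ with the following property. For each locally bounded $\tau_0$, of any size, and almost every choice of $t_0,\dots,t_{12}$, every motion in $\mathcal M$ with $\tau=\tau_0$ and exact measurements satisfies $\hat\omega_k=\omega(t_k)$ for all $k\ge K'\log(2+|\omega(0)|)$.

\textup{(c)} Let the body not be commensurate, and let $h,\delta>0$. For every sufficiently large $w$ and every schedule with $t_{k+1}-t_k\ge h$, there are two motions, driven by the same smooth torque with $|\tau|\le\delta$, such that for all $k$
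\begin{gather*}
\omega(t_k)=we_2,\qquad\omega'(t_k)=-we_2,\\
d(R(t_k),I)\le\delta,\qquad d(R'(t_k),I)\le\delta .
\end{gather*}
\end{thm}

Part (c) gives the necessity. Both motions are compatible with $y_k\equiv I$ and $\tau_0=\tau$. At each step any observer therefore errs by at least $w$ on one of them, which contradicts \eqref{eq:goal} for $\varepsilon<1$ when $w$ and then $k$ are large.

For (a), we enclose each weakly forced motion in a moving subset of $\SO$, called a tube. Tubes with different momenta are apart for a fixed fraction of the time, so a random sample tends to distinguish them. Moreover, tubes are labeled by frequencies that vary slowly at all speeds. This leaves few enough possibilities for one schedule to distinguish all pairs.

Throughout, $C$ denotes constants that may change from line to line and never depend on the speed.

\subsection{Free motion}

\begin{lem}\label{lem:torus}
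On $\{E\ne0\}\subset\SO\times\mathbb S^2$ there is a smooth action of the torus $(\mathbb R/2\pi\mathbb Z)^2$, preserving $u$ and $E$, such that free motions are given by
\[
(R(t),u)=(t\nu)\cdot(R(0),u).
\]
Here $\nu=(\nu_1,\nu_2)$ is a smooth function of $p$ on $\{p\neq0,\,E\ne0\}$, positively homogeneous of degree one and constant along free motions.
\end{lem}

\begin{pf}
This is classical. In the axisymmetric case write $J^{-1}=bI+b'mm^T$ with $|m|=1$. Let $(\alpha_1,\alpha_2)$ act by $R\mapsto e^{\alpha_1u_\times}Re^{\alpha_2m_\times}$, and take $\nu=(b|p|,\,b'\,p\cdot m)$.

In the triaxial case let $\phi_t$ be the free flow for $|P|=1$. The set of $g$ with $E\ne0$ consists of four open discs, each filled by periodic orbits around a center. The period $T_0(g)$ is a complete elliptic integral, positive and smooth also at the centers \citep[\S37]{Landau}. The map $\phi_{T_0}$ fixes $u$ and $g$, so it rotates $R$ about $u$ by an angle $\Delta(g)$. This angle is constant on orbits and has a smooth real lift on each disc. Let $(\alpha_1,\alpha_2)$ act by $\phi_{\alpha_2T_0/2\pi}$ followed by the rotation of angle $\alpha_1-\alpha_2\Delta/2\pi$ about $u$, and take $\nu=|p|\,(\Delta,2\pi)/T_0$.
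\end{pf}

The action degenerates at the separatrix. The next lemma shows that, for a commensurate body, one phase survives. A \emph{polygon around $u$} is the vertex set of a regular $q$-gon inscribed in the unit circle of $u^\perp$. Polygons are compared in the Hausdorff metric.

\begin{lem}\label{lem:phase}
Let the body be triaxial, with $q\gamma\in2\pi\mathbb Z$ for a positive integer $q$, and put $E_1=(\sin^2\gamma)/12$. There is a Lipschitz function $v$ on $(-E_1,E_1)$ with $v(0)=b$, and for each $(R,u)$ with $|E|<E_1$ a polygon $\Pi(R,u)$ around $u$, such that:

\textup{(i)} $\Pi$ is locally Lipschitz, with a uniform constant;

\textup{(ii)} along free motions, $\Pi(t)=e^{tv(E)P_\times}\Pi(0)$;

\textup{(iii)} one of $n_+,n_-$ is within $C|E|^{1/2}$ of $\Pi$.
\end{lem}

\begin{pf}
By time scaling take $|P|=1$. With $z=g\cdot e_2$, Euler's equations and the constraint $|g|=1$ read
\begin{gather*}
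\dot a_\pm=\mp\sigma za_\pm,\qquad
\dot z=\frac{\kappa}{\sin\gamma}(a_+^2-a_-^2),\\
z^2=1-\frac{a_+^2+a_-^2-2E\cos\gamma}{\sin^2\gamma}.
\end{gather*}
Let $\psi_\pm$ be the azimuth of $n_\pm$ about $u$. Since $u\cdot n_\pm=a_\pm$, equation \eqref{eq:n} yields
\begin{equation}\label{eq:psi}
\begin{split}
\dot\psi_\pm&=\frac{u\cdot(n_\pm\times\dot n_\pm)}{1-a_\pm^2}\\
&=b+\kappa E+\kappa(E-\cos\gamma)\frac{a_\pm^2}{1-a_\pm^2}.
\end{split}
\end{equation}

\emph{Step 1: a corrected azimuth.} Let $0<|E|<E_1$. Put $Y=\max|a_\pm|$ and $a=\min|a_\pm|=|E|/Y$. Let $\psi$ be the azimuth of whichever of $n_\pm$ attains the minimum. The choice switches when $|a_+|=|a_-|=|E|^{1/2}$. At such a point,
\begin{align*}
\cos\gamma&=E+(1-|E|)\cos(\psi_--\psi_+),\\
z\sin\gamma&=(1-|E|)\sin(\psi_--\psi_+).
\end{align*}
Hence $\psi_--\psi_+=\operatorname{sign}(z)\,\Gamma(E)$, where
\[
\Gamma(E)=\arccos\frac{\cos\gamma-E}{1-|E|}.
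\]
The switch goes from $\psi_-$ to $\psi_+$ if $z>0$, and the other way if $z<0$. In both cases $\psi$ jumps by $-\Gamma(E)$.

On an arc between two switches, with $\zeta=z$ or $\zeta=-z$ as appropriate,
\begin{gather*}
\dot Y=\sigma\zeta Y,\qquad\dot\zeta=-\frac{\kappa}{\sin\gamma}(Y^2-a^2),\\
\zeta^2=1-\frac{Y^2+E^2/Y^2-2E\cos\gamma}{\sin^2\gamma}.
\end{gather*}
Thus $Y$ rises from $|E|^{1/2}$ to a maximum and returns symmetrically. Let $\theta(g)$ be the time elapsed since the last switch, and set
\[
F(g)=\kappa(E-\cos\gamma)\int\frac{a^2}{1-a^2}\,dt ,
\]
the integral being taken over that time. The values $T(E)$ of $\theta$ and $F_*(E)$ of $F$ at the end of the arc depend only on $E$. Define
\begin{gather*}
D=F_*-(\Gamma-\gamma),\qquad\chi=-F+\theta D/T,\\
v=b+\kappa E+D/T .
\end{gather*}
By \eqref{eq:psi}, the angle $\psi+\chi$ has derivative $v(E)$ on each arc. At a switch $\chi$ jumps by $F_*-D=\Gamma-\gamma$. Hence $\psi+\chi$ jumps by exactly $-\gamma$.

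\emph{Step 2: estimates.} We claim that, off the switching set,
\begin{equation}\label{eq:est}
\begin{gathered}
|F|+|D|\le C|E|,\qquad|\nabla F|+|D'|\le C,\\
|\nabla\theta|+|T'|\le C/|E|,\\
1/C\le T\le C\log(1/|E|).
\end{gathered}
\end{equation}
Let $Y_0=(\sin\gamma)/2$. For $|E|^{1/2}\le Y\le Y_0$ we have $\zeta^2\ge1/2$, and the positive root $\zeta(E,Y)$ has bounded derivative in $E$, because $|E|/Y^2\le1$. On the rising part of the arc with $Y\le Y_0$,
\begin{align}
\theta&=\int_{|E|^{1/2}}^Y\frac{dr}{\sigma r\,\zeta(E,r)},\label{eq:theta}\\
F&=\kappa(E-\cos\gamma)\int_{|E|^{1/2}}^Y\frac{E^2\,dr}{(r^2-E^2)\,\sigma r\,\zeta(E,r)}.\nonumber
\end{align}
The first integral is $O(\log(1/|E|))$, and its partial derivatives are $O(1/|E|)$. In the second, the integrand is $O(E^2r^{-3})$ and its $E$-derivative is $O(|E|r^{-3})$. So $F=O(|E|)$, and the partial derivatives of $F$, boundary terms included, are $O(1)$.

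The region $\{Y\ge Y_0,\ |E|\le E_1\}$, separatrix included, consists of compact flow boxes: $\dot\zeta$ is negative and bounded away from zero there, and $Y=Y_0$ is crossed transversally. In this region the increment of $\theta$ since entry is a smooth function of $g$, and the increment of $F$ is $E^2$ times a smooth function. On the falling part with $Y\le Y_0$, the two displayed integrals give $T-\theta$ and $F_*-F$. Finally, $\Gamma$ is Lipschitz, since $\sin\Gamma\ge(\sin\gamma)/\sqrt2$, and $\Gamma(0)=\gamma$. Together with $Y_0^2=3E_1$, which bounds $T$ from below, this proves \eqref{eq:est}.

It follows that $\chi$ and $v-b$ are $O(|E|)$, that $v'$ is bounded, and that
\[
\nabla\chi=-\nabla F+\frac DT\nabla\theta+\frac\theta T\Bigl(D'-\frac{DT'}T\Bigr)\nabla E
\]
is bounded. Steps 1 and 2 are valid for every triaxial body.

\emph{Step 3: the polygon.} Set $\chi=0$ and $v=b$ when $E=0$. Let $\Pi$ be the polygon with azimuths $\psi+\chi+2\pi j/q$, $j\in\mathbb Z$. A jump of $\gamma$ leaves it unchanged, so $\Pi$ is continuous across the switching set. It is continuous at $E=0$ because $\chi=O(|E|)$ and because, at $g=\pm e_2$, the two azimuths differ by $\pm\gamma$. Its derivative is bounded off the four smooth hypersurfaces $a_+=0$, $a_-=0$, $a_+=\pm a_-$. This gives (i). Property (ii) follows from Step 1, and by continuity for $E=0$. Property (iii) follows from $a\le|E|^{1/2}$ and $\chi=O(|E|)$.
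\end{pf}

\begin{lem}\label{lem:cover}
For every body there is $C$ with the following property. For $L\ge2$ and $0<r\le\frac12$, the free motions with $|P|\le1$ can be split into at most $(L/r)^C$ groups, such that any two attitudes in a group stay within $r$ of each other on $[0,L]$.
\end{lem}

\begin{pf}
The distance $d(R,R')$ grows at a rate at most $|\omega-\omega'|$. Also $\omega(t)=|P|J^{-1}g(|P|t)$, where $g$ solves Euler's equations with unit momentum. After placing $R(0)$ and $|P|$ on grids of mesh $r/(CL^2)$, and replacing $r$ by $r/(CL)$, it suffices to prove the statement for these solutions $g$.

For axisymmetric bodies, and for $|E|\ge E_1/2$, Lemma~\ref{lem:torus} bounds the derivative of the flow by $C(1+t)$. A grid of initial conditions of mesh $r/(CL)$ then suffices.

For $0<|E|<E_1$, let $G(E,t)$ be the solution starting at level $E$ on one of the finitely many branches of the switching set. We claim that
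\begin{equation}\label{eq:G}
|E\,\partial_EG(E,t)|\le C(1+t),\qquad t\ge0 .
\end{equation}
On the rising part of the first arc, differentiating \eqref{eq:theta} at fixed $\theta=t$ gives $E\partial_EY=O(Y)$, and so $E\partial_Ea=O(a)$. In the flow boxes the bound follows from the bound $C/|E|$ on the derivative of the entry time. On the falling part use \eqref{eq:theta} with $T(E)-t$ in place of $\theta$. After $j\le Ct$ switches the same argument applies at time $t-jT(E)$, and $|ET'|\le C$. This proves \eqref{eq:G}.

Let $E_{\min}=r^2e^{-C_1L}$ with $C_1$ large. The solutions with $E_{\min}\le|E|<E_1$ are of the form $G(E,t+s)$, where $(\log|E|,s)$ lies in a box of side $C\log(1/E_{\min})$. By \eqref{eq:G} they depend on these parameters with Lipschitz constant $C(L+\log(1/E_{\min}))$. A grid of polynomial size therefore suffices.

Finally, a point with $|E|<E_{\min}$ is within $CE_{\min}^{1/2}$ of one with $|E|=E_{\min}$. Indeed, $(a_+,a_-)$ are coordinates near $\pm e_2$, and $\nabla E\ne0$ on the rest of the separatrix. By Gronwall's inequality the two solutions stay within $r/4$ on $[0,L]$ when $C_1$ is large.
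\end{pf}

\subsection{Tubes}

Fix thresholds $P_*\in[1,\infty]$ and $E_0\in(0,1)$, with $E_0<E_1/3$ in the triaxial case. A state is \emph{critical} if $|P|>P_*$ and $|E|<E_0$. Axisymmetric bodies have no critical states. For a body that is not commensurate, only noncritical states are considered in this subsection and the next.

The \emph{tube} $S_x(t)\subset\SO$ of a noncritical state $x$ is the single attitude reached at time $t$ by the free motion from $x$. The tube of a critical state is
\begin{gather*}
S_x(t)=e^{tv(E)P_\times}\,\Sigma(\Pi(R,u)),\\
\Sigma(\Pi)=\{Q\in\SO:\ Qm_+\in\Pi\text{ or }Qm_-\in\Pi\}.
\end{gather*}
A critical tube thus records the phase but not the timing of the flips. We write $\dist$ for the smallest distance between two sets. Two states are \emph{$\varepsilon$-apart} if
\[
|P-P'|\ge\varepsilon\,(1+\max\{|P|,|P'|\}).
\]

\begin{lem}\label{lem:sep}
For $\varepsilon\in(0,1)$ and $\eta\in(0,\frac12]$ there are $\rho,\mu\in(0,\frac12]$ such that the following holds for every $P_*$ and every sufficiently small $E_0$. If $x,x'$ are $\varepsilon$-apart, then in every time interval of length $\eta$ the inequality
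\[
\dist(S_x(t),S_{x'}(t))\ge6\rho
\]
holds on a set of measure at least $\mu\eta$.
\end{lem}

\begin{pf}
Consider two kinds of model tubes. A \emph{point tube} is the attitude of any free motion, with momentum $A$. A \emph{polygon tube} is $s\mapsto e^{sbA_\times}\Sigma(\Pi)$, where $A=wu$, $w\ge0$, and $\Pi$ is a polygon around the unit vector $u$.

\emph{Step 1: rigidity.} Suppose that two model tubes meet for all $s$ in an interval. We show that $A=A'$, with one exception: both are polygon tubes, and one is at rest with a vertex on the axis of the other.

For two point tubes the claim is clear.

Take next a polygon tube with momentum $A=wu$ and a point tube $R(s)$ with momentum $A'$. For some $m\in\{m_+,m_-\}$ and some moving vertex $n(s)$, the equality $R(s)m=n(s)$ holds for infinitely many $s$ in a bounded interval. By analyticity it holds for all $s$. If $w>0$, then $n(s)$ covers a great circle, so $A'\cdot n(s)=0$ at some time. At that time \eqref{eq:n} gives $(A'-A)\times n=0$, while $(A'-A)\cdot n=0$. Thus $A'=A$. If $w=0$, then $\omega$ is parallel to $m$, and is constant because $|J\omega|$ is. Since $m$ is not a principal axis, Euler's equations force $\omega=0$. Again $A'=A$.

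Take finally two polygon tubes with $w\ge w'$ and $w>0$. As above, some moving vertices satisfy $n(s)\cdot n'(s)=m\cdot m'$ for all $s$, with $m,m'\in\{m_+,m_-\}$. The left side is the sum of a sinusoid of frequency $b(w+w')$ and amplitude $(1-u\cdot u')/2$, and one of frequency $b(w-w')$ and amplitude $(1+u\cdot u')/2$. If $w'>0$, its constancy forces $u=u'$ and then $w=w'$. If $w'=0$, it forces $n'=\pm u$, which is the exception.

\emph{Step 2: compactness.} Choose $r_0>0$ as follows. Whenever $q$ points move uniformly on a great circle, at an angular rate at least $b/2$, they are all at distance at least $r_0$ from a given pair of antipodal points during half of any interval of length $\eta/2$. Such an $r_0$ exists and depends only on $q,b,\eta$.

Consider the pairs of model tubes with $|A|=1\ge|A'|$ and $|A-A'|\ge\varepsilon$. When both are polygon tubes, require also $\dist(\Pi',\{\pm u\})\ge r_0$. The parameters of these pairs form a compact set. Put $s_0=\varepsilon\eta/4$. By Step 1, the maximum over $[0,s_0]$ of the distance between the two tubes is positive. By continuity it is at least $8\rho$, for some $\rho\in(0,\frac12]$ common to all pairs.

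The distance is uniformly Lipschitz in $s$, so it is at least $7\rho$ on a subinterval of some fixed length $s_1>0$. For small $E_0$, replacing $b$ in the polygon tubes by values $v(E)$ with $|E|<E_0$ leaves it at least $6\rho$ there. We may also assume $v(E)\ge b/2$.

\emph{Step 3: averaging.} Let $\Omega=|P|\ge|P'|$, so that $\Omega\ge\varepsilon/2$. Step 2 applies to the tubes $s\mapsto S_x(t+s/\Omega)$ and $s\mapsto S_{x'}(t+s/\Omega)$ for a set of $t$ of measure at least $\eta/4$ in the first half of the given interval. Indeed, a restriction arises only if both states are critical, and then the second polygon turns at the rate $v(E')|P'|\ge b/2$.

For each such $t$, the interval $[t,t+s_0/\Omega]$ lies in the given one, and meets the set $\mathcal Z$ of times of separation in measure at least $s_1/\Omega$. Integrating in $t$ gives $|\mathcal Z|\,s_0/\Omega\ge(\eta/4)\,s_1/\Omega$. Take $\mu=s_1/(4s_0)$.
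\end{pf}

We now attach to each state a \emph{label} $\lambda\in\mathbb R^3$. Its first component is $\nu_0=|P|v(E)$, multiplied by a smooth function of $E$ equal to $1$ for $|E|\le2E_0$ and to $0$ for $|E|\ge3E_0$. It is zero for axisymmetric bodies. The other two components are $\nu_1,\nu_2$, multiplied by a smooth function of $E$ equal to $1$ for $|E|\ge E_0/2$ and to $0$ near $E=0$. We set $\lambda=0$ at $p=0$.

The label is a function of $p$, homogeneous of degree one and Lipschitz on the unit sphere. It is therefore globally Lipschitz. It is also constant along free motions. Comparing a motion with the free motion through its current state gives
\begin{equation}\label{eq:label}
|\lambda|\le C_\lambda|P|,\qquad|\dot\lambda|\le C_\lambda|\tau|\quad\text{a.e.},
\end{equation}
with a constant $C_\lambda\ge1$ that does not depend on the speed.

\begin{lem}\label{lem:shadow}
Given $\rho\in(0,\frac12]$, let $E_0$ be sufficiently small and $P_*<\infty$. Then, for all $M\ge2$:

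\textup{(i)} There is $\delta>0$ such that every motion with $|\tau|\le\delta$ and initial state $x$ satisfies $\dist(R(t),S_x(t))\le\rho$ on $[0,M]$.

\textup{(ii)} The states with label in a given unit cube can be split into at most $CM^C$ groups, such that tubes in a group are within Hausdorff distance $\rho$ on $[0,M]$. The constant $C$ depends neither on the cube nor on $M$.
\end{lem}

\begin{pf}
(i) For $|P(0)|\le P_*$ use Gronwall's inequality. Otherwise take $\delta M\le\frac12$. On $[0,M]$ we then have $|P|\ge\frac12$, $|\dot u|\le2\delta$ and $|\dot E|\le C\delta$. The pair $(R,u)$ obeys the free equations, at the current value of $|P|$, perturbed only by the term $\dot u$.

If $x$ is noncritical and $\delta$ is small, the motion stays in the compact set $|E|\ge E_0/2$. In the derivative of
\[
\Bigl(-\int_0^t\nu\Bigr)\cdot(R(t),u(t))
\]
the free part cancels, by Lemma~\ref{lem:torus}. What remains is $O(\delta)$, since the torus is compact. By \eqref{eq:label}, $\int_0^t\nu=t\nu(0)+O(\delta M^2)$. Thus $R(t)$ is within $O(\delta M^2)$ of $S_x(t)$.

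If $x$ is critical and $\delta$ is small, then $|E|\le2E_0$ on $[0,M]$. Write $\Pi(t)=\Pi(R(t),u(t))$. By Lemma~\ref{lem:phase}(i)--(ii), as $s\downarrow0$, the polygon $\Pi(t+s)$ is within $C\delta s+o(s)$ of $e^{s\nu_0(t)u(t)_\times}\Pi(t)$. Let $\dot U=(u\times\dot u)_\times U$ with $U(0)=I$. Then $U(t)u(0)=u(t)$ and $d(U(t),I)\le2\delta M$. It follows that the polygon
\[
\exp\Bigl(-u(0)_\times\int_0^t\nu_0\Bigr)\,U(t)^T\,\Pi(t)
\]
moves with speed at most $C\delta$. Using \eqref{eq:label} again, $\Pi(t)$ is within $O(\delta M^2)$ of $e^{t\nu_0(0)u(0)_\times}\Pi(0)$. Lemma~\ref{lem:phase}(iii) now gives
\[
\dist(R(t),S_x(t))\le CE_0^{1/2}+O(\delta M^2),
\]
where $C$ depends only on the body. Choose $E_0$ so that the first term is at most $\rho/2$, and then choose $\delta$. The choice of $E_0$ does not involve $M$.

(ii) For $|P|\le P_*$ use Lemma~\ref{lem:cover} and time scaling. The other noncritical tubes are uniformly continuous functions of $(R,u)$ and $t\nu$. The critical tubes are uniformly continuous functions of $(u,\Pi)$ and $t\nu_0$. In both cases it suffices to use a fixed finite partition for the first argument, and a grid of mesh $1/(CM)$ for the label.
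\end{pf}

\subsection{The sampling schedule}

\begin{prop}\label{prop:schedule}
Let the body and $\mathcal M$ be as in Theorem~\ref{thm:main}\textup{(a)}. For $\varepsilon\in(0,1)$ and $\eta\in(0,\frac12]$ there are instants $t_k\in[k,k+\eta]$ and constants $\delta,K>0$ with the following property. Suppose that two motions of class $\mathcal M$ on $[0,t]$ have torques bounded by $\delta$, and that $d(R(t_k),R'(t_k))\le\delta$ for all $t_k\le t$. Put $\Omega=\max\{|P(t)|,|P'(t)|\}$. If $t\ge K\log(2+\Omega)$, then
\[
|P(t)-P'(t)|\le3\varepsilon\,(1+\Omega).
\]
\end{prop}

\begin{pf}
Take $\rho,\mu$ from Lemma~\ref{lem:sep}, and $E_0$ small enough for Lemmas~\ref{lem:sep} and~\ref{lem:shadow}. For $\mathcal A$ take $P_*=1$. For $\mathcal C_c$ take $P_*=1/c$ and $E_0\le c$, and for $\mathcal F$ take $P_*=\infty$. In the last two cases no critical state occurs.

Draw the $t_k$ independently and uniformly in $[k,k+\eta]$. For a large integer $M$, call $[iM,(i+1)M)$ the $i$th \emph{block}. For all $i\ge0$ and $N\ge1$ we define a bad event $\mathcal B_{i,N}$, depending only on blocks $i,\dots,i+N-1$, with
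\begin{equation}\label{eq:prob}
\Pr(\mathcal B_{i,N})\le16^{-N}.
\end{equation}

\emph{Step 1: the classes $\mathcal A$ and $\mathcal C_c$.} Let $B\subset\mathbb R^6$ be a closed unit cube with integer vertices. By Lemma~\ref{lem:shadow}(ii), the $\varepsilon$-apart pairs $(x,x')$ whose pair of labels lies in $B$ split into at most $CM^C$ groups. Select one pair in each group. Say that block $i$ \emph{resolves} $B$ if, for each selected pair, some instant $t_k$ of the block satisfies
\begin{equation}\label{eq:hit}
\dist\bigl(S_x(t_k-iM),S_{x'}(t_k-iM)\bigr)\ge6\rho .
\end{equation}
By Lemma~\ref{lem:sep}, this fails with probability at most
\[
f=CM^C(1-\mu)^M .
\]
Fix $M$ so that $12^6f\le1/16$, and let $\delta$ be as in Lemma~\ref{lem:shadow}(i). Suppose that a block resolves $B$, and that two motions enter it $\varepsilon$-apart with labels in $B$. Passing from the selected tubes to those of the two motions costs $2\rho$, and passing from tubes to attitudes costs another $2\rho$. So the attitudes differ by at least $2\rho$ at some sample.

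Let $\mathcal B_{i,N}$ be the event that there are cubes $B_0,\dots,B_{N-1}$, with $B_0\subset[-2^N,2^N]^6$ and $B_j\cap B_{j+1}\ne\emptyset$, such that for every $j$ block $i+j$ fails to resolve $B_j$. There are at most $4^{6N}3^{6N}$ such chains. The blocks are independent, so \eqref{eq:prob} holds.

\emph{Step 2: the class $\mathcal F$.} Apply Lemma~\ref{lem:cover} with $r=\rho$ and $L=2^NNM$, and rescale time. On $[0,NM]$, the $\varepsilon$-apart pairs of free motions with momenta at most $2^N$ split into at most $(4M/\rho)^{CN}$ groups. Select one pair in each. Let $\mathcal B_{i,N}$ be the event that some selected pair violates \eqref{eq:hit} at every sample of the $N$ blocks. Its probability is at most
\[
\bigl[(4M/\rho)^C(1-\mu)^M\bigr]^N,
\]
which gives \eqref{eq:prob} for large $M$. Outside this event, any two such motions again differ by at least $2\rho$ at some sample.

\emph{Step 3: avoiding all bad events.} Give $\mathcal B_{i,N}$ the weight $8^{-N}$. It shares a block with at most $N+N'-1\le NN'$ events of length $N'$, and
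\[
\prod_{N'\ge1}(1-8^{-N'})^{NN'}\ge\Bigl(1-\frac8{49}\Bigr)^N\ge2^{-N}.
\]
By \eqref{eq:prob} and Fact~\ref{fact:LLL}, any finite family of bad events can be avoided. Their complements are closed in the compact space $\prod_k[k,k+\eta]$. Hence one schedule avoids them all.

\emph{Step 4: conclusion.} Suppose that $|P(t)-P'(t)|>3\varepsilon(1+\Omega)$. Let $N$ be the least integer with $2^N>2C_\lambda(1+\Omega)$. Then $N+1\le C\log(2+\Omega)$. We can therefore choose $K$, and reduce $\delta$, independently of $\Omega$, so that
\begin{gather*}
(N+1)M\le K\log(2+\Omega),\qquad\delta\le\rho,\\
\delta(N+1)M\le\tfrac12\varepsilon(1+\Omega),\qquad C_\lambda\delta M\le1 .
\end{gather*}
Consider the last $N$ complete blocks before $t$. Throughout them, each momentum is within $\varepsilon(1+\Omega)/2$ of its value at $t$. The two states are thus $\varepsilon$-apart, with momenta at most $2(1+\Omega)$. By \eqref{eq:label}, the labels at the beginnings of these blocks lie in a chain of cubes as in Step 1.

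The corresponding bad event does not occur. By Step 1, or Step 2 for $\mathcal F$, the attitudes differ by at least $2\rho>\delta$ at some sample. This is a contradiction.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

\begin{pf}
By shifting and scaling time, Proposition~\ref{prop:schedule} holds, with other constants, for sampling intervals placed along any arithmetic progression. Scaling preserves $\mathcal A$ and $\mathcal F$, and maps $\mathcal C_c$ into some $\mathcal C_{c'}$.

Every $k\ge13$ is uniquely of the form $12+2^j(2i+1)$ with $i,j\ge0$. For each $j$, choose the corresponding $t_k\in[kh,(k+\eta)h]$ by the proposition, so that its conclusion reads
\begin{equation}\label{eq:level}
|P(t)-P'(t)|\le2^{-j-1}(1+\Omega).
\end{equation}
Call its constants $\delta_j,K_j$, and set $\beta=1/(2K_0)$. Neither this schedule nor the observer depends on the accuracy $\varepsilon$ in \eqref{eq:goal}.

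Fix $j$, and let the noise and the torques be bounded by $\delta\le\frac13\min\{1,\delta_0,\delta_j\}$. Rest has cost at most $\pi$ in \eqref{eq:cost}. So the selected motion always satisfies
\begin{equation}\label{eq:apriori}
|\hat P(t_k)|\le e^{\beta t_k}+4t_k .
\end{equation}

Once $e^{\beta t_k}\ge|P(0)|$, the true motion is admissible and has cost at most $2\delta$. Then $|\hat\tau|\le3\delta$, and $d(\hat R(t_i),R(t_i))\le3\delta$ for $i\le k$. Moreover $\Omega=\max\{|P(t_k)|,|\hat P(t_k)|\}$ is bounded by the right side of \eqref{eq:apriori}. Hence $K_0\log(2+\Omega)\le t_k$ for all $k\ge k_0$, with $k_0$ independent of the motion. For these $k$, \eqref{eq:level} with $j=0$ gives
\begin{equation}\label{eq:coarse}
\Omega\le1+2|P(t_k)|\le1+2|P(0)|+2t_k .
\end{equation}

Consequently there is $K''$, independent of the motion, such that level $j$ applies whenever $k\ge K''\log(2+|\omega(0)|)$. It yields
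\[
J_1|\hat\omega_k-\omega(t_k)|\le2^{-j}(1+|P(t_k)|)+3\delta|P(t_k)| .
\]
For $j$ large and $\delta$ small, the error is thus at most $\varepsilon(1+|\omega(t_k)|)$.

For $k<K''\log(2+|\omega(0)|)$, use \eqref{eq:coarse} when it applies and \eqref{eq:apriori} otherwise. The error is at most $C(1+|\omega(0)|+k)$, hence at most
\[
C'(2+|\omega(0)|)\le C'(2+|\omega(0)|)^2e^{-k/K''} .
\]
This proves \eqref{eq:goal}, and (a).

For (b) we use the dimension count of \cite{Aeyels}. Under the torque $\tau_0$, the attitude $R(t;x)$ is $C^1$ in the time and the initial state $x$. Suppose that $x\ne x'$ and $R(t;x)=R(t;x')$. By uniqueness of solutions the angular velocities differ at $t$, so some entry of $R(t;x)-R(t;x')$ has nonzero time derivative. The implicit function theorem makes the zero of this entry, locally, a $C^1$ function of $(x,x')$.

The vectors $(t_0,\dots,t_{12})$ at which two distinct motions have equal attitudes are therefore covered by countably many $C^1$ images of open subsets of $\mathbb R^{12}$. They form a null set in $\mathbb R^{13}$. Outside this set, if $k\ge12$ and $e^{\beta t_k}\ge|P(0)|$, the true motion is the only one of zero cost. This gives (b).
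\end{pf}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

\begin{pf}
Assume $\delta\le1$, and write $Z(\alpha)$ for the rotation of angle $\alpha$ about $e_2$.

\emph{Step 1: a double flip.} Put $c_\gamma=\cos(\gamma/2)$. For any smooth function $\vartheta(t)$, substitution shows that
\[
p=\Bigl(-\frac{\dot\vartheta}{2\kappa c_\gamma},\ \cos\vartheta,\ c_\gamma\sin\vartheta\Bigr)
\]
solves Euler's equations with the torque
\[
\tau=\frac{\sigma^2\sin\vartheta\cos\vartheta-\ddot\vartheta}{2\kappa c_\gamma}\,e_1 .
\]
Moreover $p\cdot m_\pm=(\pm\sigma\sin\vartheta-\dot\vartheta)/(2\kappa)$. The function $\vartheta_*(t)=2\arctan e^{\sigma t}$ gives a free solution from $e_2$ to $-e_2$ with $p\cdot m_+=0$. The function $\pi+\vartheta_*$ gives one from $-e_2$ to $e_2$ with $p\cdot m_-=0$.

Restrict $\vartheta_*$ to $[-L,L]$. Modify it on the two outer unit intervals, by $O(e^{-\sigma L})$ in $C^2$, so that it equals $0$ near $-L$ and $\pi$ near $L$. The momentum $p$ now goes exactly from $e_2$ to $-e_2$. The torque, $p\cdot m_+$ and the variation of $P$ are all $O(e^{-\sigma L})$.

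Start from $R=I$, so that $P=e_2$ initially. By \eqref{eq:n}, the final attitude satisfies
\[
Rm_+=Z(2Lb)m_+,\qquad Re_2=-e_2,
\]
up to errors $O(Le^{-\sigma L})$. With the same accuracy, $R=Z(2Lb)H_+$, where $H_\pm$ is the half-turn about $m_\pm$. Continue with the second flip, modified in the same way. Since $m_-=Z(\gamma)m_+$, we have $H_+H_-=Z(-2\gamma)$. The double flip thus returns $p$ exactly to $e_2$, and multiplies the attitude on the right by a rotation
\[
W=Z(4Lb-2\gamma)+O(Le^{-\sigma L}).
\]

Scale time so that the initial momentum is $\Omega=J_2w$, and take $L=\sqrt\Omega$. As $w\to\infty$, the duration $4L/\Omega$, the torque $O(\Omega^2e^{-\sigma L})$ and the error in $W$ all tend to zero.

\emph{Step 2: one sampling interval.} Since $\gamma/\pi$ is irrational, there is $N_0$ such that the angles $2N\gamma$, $0\le N\le N_0$, are $\delta/3$-dense modulo $2\pi$. Let $\ell=t_{k+1}-t_k$ and $R_k=R(t_k)$, and suppose that $\omega(t_k)=we_2$.

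Let the body spin steadily through an angle $\alpha\in[0,2\pi]$, perform $N\le N_0$ double flips, and then spin steadily until $t_{k+1}$. For large $w$ the first two stages take less than $h$, and $|\tau|\le\delta$. We obtain $\omega(t_{k+1})=we_2$ and
\begin{gather*}
R_{k+1}=R_k\,Z(\alpha)\,V\,Z(-\alpha),\\
V=W^NZ(w\ell-4NLb).
\end{gather*}
For large $w$, uniformly in $\ell$ and $N\le N_0$, the rotation $V$ is within $\delta/3$ of $Z(w\ell-2N\gamma)$.

\emph{Step 3: induction.} Use a steady spin on $[0,t_0]$ with $R_0=I$. Suppose that the angle between $R_ke_2$ and $e_2$ is at most $\delta/3$. Then $d(R_k,Z(\varphi))\le\delta/3$ for some $\varphi$. Choose $N$ so that $\varphi+w\ell-2N\gamma$ is within $\delta/3$ of $2\pi\mathbb Z$. This gives $d(R_{k+1},I)\le\delta$ for every $\alpha$.

As $\alpha$ varies, $R_{k+1}e_2=R_kZ(\alpha)Ve_2$ describes a circle of center $R_ke_2$ and angular radius at most $\delta/3$. Choose $\alpha$ to give the point of this circle nearest to $e_2$. Its angle to $e_2$ is the absolute difference of two numbers in $[0,\delta/3]$. The induction hypothesis is thus restored.

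\emph{Step 4: the second motion.} Let $\Lambda=\operatorname{diag}(1,-1,-1)$. This rotation commutes with $J$, and it fixes $\tau$, which is parallel to $e_1$. Hence $(R',\omega')=(\Lambda R\Lambda,\Lambda\omega)$ is a motion with the same torque. It satisfies $d(R',I)=d(R,I)$ and $\omega'(t_k)=-we_2$.
\end{pf}

\section{Examples}\label{sec:examples}

If $\cos\gamma$ and $\gamma/\pi$ are both rational and $0<\gamma<\pi$, then $\cos\gamma\in\{0,\pm\frac12\}$ \citep[Corollary~3.12]{Niven}. So for a triaxial body with rational inertia ratios, \eqref{eq:gamma} decides the problem at once.

\begin{center}
\begin{tabular}{ccc}
\hline
Moments & $\cos\gamma$ & Solvable on $\mathcal A$\\
\hline
$(1,2,3)$ & $1/2$ & yes\\
$(3,4,6)$ & $0$ & yes\\
$(2,3,4)$ & $1/3$ & no\\
$(3,4,5)$ & $1/4$ & no\\
\hline
\end{tabular}
\end{center}

The first line is the body simulated by \cite{Sarras}. Commensurate inertias are dense but have measure zero. For a generic body, the relevant statements are therefore the impossibility on $\mathcal A$ and the positive results on $\mathcal F$ and $\mathcal C_c$.

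The following observations explain the form of Theorem~\ref{thm:main}(a).

\emph{Jitter is necessary.} If $t_k=kh$, the steady spins about a principal axis at the rates $2\pi j/h$, $j\in\mathbb Z$, give identical samples.

\emph{The logarithmic transient is optimal.} Fix any schedule, $\delta>0$ and $n\ge1$. By the pigeonhole principle there is an integer $j$ with $1\le j\le\lceil2\pi/\delta\rceil^n$ such that, for $w=2^nj$, all of $wt_0,\dots,wt_{n-1}$ are within $\delta$ of $2\pi\mathbb Z$. The free spins $\pm we_1$ are then both compatible with $y_0=\dots=y_{n-1}=I$. Here $w\ge2^n$ and
\[
n\ge\frac{\log w}{\log(2\lceil2\pi/\delta\rceil)} .
\]
Thus, along a sequence of speeds tending to infinity, every observer needs at least a constant times $\log w$ samples to bring its error below $w$. For the same reason, the exponent $2$ in \eqref{eq:goal} cannot be replaced by $1$ when $\varepsilon<1$.

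\emph{The residual error must in general be relative.} For a spherical body, two spins at the rate $w$ about axes at an angle $\delta/2$, started at the same attitude, stay within $\delta$ forever. Their angular velocities differ by $2w\sin(\delta/4)$.

\emph{Any torque bound can be accommodated.} Let $\delta$ be the tolerance obtained for $h=1$ and a given $\varepsilon$. Rescaling that schedule and observer to a mean period $h\le1$ keeps the noise tolerance $\delta$ and allows torques up to $\delta/h^2$. The residual error becomes $\varepsilon(1/h+|\omega|)$. A sufficient sampling rate is thus determined by the torque bound, whatever the speed.

\section{Conclusions--Perspectives}\label{sec:conclusions}

For a rigid body of known inertia, with small noise and small torque, we have determined when the angular velocity at the sampling instants can be estimated robustly and globally from attitude samples with a minimum spacing. This is possible exactly for commensurate bodies. For all bodies it is possible on free motions, and on motions that avoid a neighborhood of the separatrix at high speed. Ordinary aliasing is removed by an arbitrarily small jitter, and the only remaining obstruction is the phase accumulated in flips.

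The positive result is an existence theorem. Its constants and its schedule are not explicit, the instants are assumed to be known exactly, and the observer requires a global minimization. Explicit schedules and recursive observers of low complexity remain to be found. Two further questions are the largest speed that a noncommensurate body allows at a given tolerance, which should depend on the Diophantine properties of $\gamma/\pi$, and the effect of errors in the inertia.

\begin{thebibliography}{99}

\bibitem[Aeyels(1981)]{Aeyels}
D.~Aeyels. On the number of samples necessary to achieve observability. \emph{Systems \& Control Letters}, 1:92--94, 1981.

\bibitem[Alon and Spencer(2016)]{AlonSpencer}
N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[Ashbaugh et~al.(1991)]{ACC}
M.~S. Ashbaugh, C.~C. Chicone, and R.~H. Cushman. The twisting tennis racket. \emph{J. Dynam. Differential Equations}, 3:67--85, 1991.

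\bibitem[Astolfi et~al.(2010)]{AOV}
A.~Astolfi, R.~Ortega, and A.~Venkatraman. A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints. \emph{Automatica}, 46:182--189, 2010.

\bibitem[Berkane et~al.(2016)]{Berkane}
S.~Berkane, A.~Abdessameud, and A.~Tayebi. Global exponential angular velocity observer for rigid body systems. arXiv:1603.09234, 2016.

\bibitem[Ferrante and Besan\c{c}on(2021)]{Ferrante}
F.~Ferrante and G.~Besan\c{c}on. On angular speed estimation of rigid bodies. arXiv:2103.03310, 2021.

\bibitem[Karafyllis and Kravaris(2009)]{KK}
I.~Karafyllis and C.~Kravaris. From continuous-time design to sampled-data design of observers. \emph{IEEE Trans. Automat. Control}, 54:2169--2174, 2009.

\bibitem[Kitaev(1995)]{Kitaev}
A.~Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

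\bibitem[Landau and Lifshitz(1976)]{Landau}
L.~D. Landau and E.~M. Lifshitz. \emph{Mechanics}. Pergamon, 3rd edition, 1976.

\bibitem[Lee et~al.(2006)]{Lee}
T.~Lee, M.~Leok, N.~H. McClamroch, and A.~K. Sanyal. Global attitude estimation using single direction measurements. arXiv:math/0609481, 2006.

\bibitem[Marco(2013)]{Marco}
J.-P. Marco. Polynomial entropies and integrable Hamiltonian systems. \emph{Regul. Chaotic Dyn.}, 18:623--655, 2013.

\bibitem[Marde\v{s}i\'c et~al.(2020)]{Mardesic}
P.~Marde\v{s}i\'c, L.~Van Damme, G.~J. Gutierrez Guillen, and D.~Sugny. Geometric origin of the tennis racket effect. \emph{Phys. Rev. Lett.}, 125:064301, 2020.

\bibitem[Montgomery(1991)]{Montgomery}
R.~Montgomery. How much does the rigid body rotate? A Berry's phase from the 18th century. \emph{Amer. J. Phys.}, 59:394--398, 1991.

\bibitem[Niven(1956)]{Niven}
I.~Niven. \emph{Irrational Numbers}. Mathematical Association of America, 1956.

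\bibitem[Rao et~al.(2003)]{Rao}
C.~V. Rao, J.~B. Rawlings, and D.~Q. Mayne. Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations. \emph{IEEE Trans. Automat. Control}, 48:246--258, 2003.

\bibitem[Salcudean(1991)]{Salcudean}
S.~Salcudean. A globally convergent angular velocity observer for rigid body motion. \emph{IEEE Trans. Automat. Control}, 36:1493--1497, 1991.

\bibitem[Sanyal(2005)]{Sanyal}
A.~K. Sanyal. Optimal attitude estimation and filtering without using local coordinates, Part I: uncontrolled and deterministic attitude dynamics. arXiv:math/0509357, 2005.

\bibitem[Sarras(2016)]{Sarras}
I.~Sarras. Continuous globally exponential rigid-body angular velocity estimation from attitude measurements. arXiv:1611.05430, 2016.

\bibitem[Schulman(1996)]{Schulman}
L.~J. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inform. Theory}, 42:1745--1756, 1996.

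\bibitem[Shapiro and Silverman(1960)]{Shapiro}
H.~S. Shapiro and R.~A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.}, 8:225--248, 1960.

\bibitem[Sontag(2002)]{Sontag}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.

\end{thebibliography}

\end{document}
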